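# Sharp Limits of Power Flow Recovery in Stand-alone DC Microgrids with Line Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line constraints can make the second-order cone programming (SOCP) relaxation of optimal power flow inexact in a stand-alone DC microgrid. Li, Liu, Wang, Low and Mei recover a power flow in this case by letting buses absorb extra power. Bus $i$ absorbs at most $H_i$, half the rated loss of its lines. In this paper, their heuristic is shown to be optimal in the worst case. Unless P = NP, no polynomial-time method that only absorbs can guarantee $\alpha H_i$ for any $\alpha<1$. This holds for every voltage band $[a,b]$, under their exactness assumptions, and even if cost is ignored. If buses may also supply extra power and only feasibility is required, the threshold falls to exactly $wH_i$, where $w=(b^2-a^2)/(b^2+a^2)$, provided $w\le 1/4$. A linear program attains it up to an arbitrarily small numerical tolerance. For a ±5% band, the gain is a factor of ten.

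## I. Introduction

A stand-alone direct-current microgrid (DC-MG) has no substation to take up a power mismatch. If a computed dispatch misses the injection bounds of a bus, the difference must be covered there by demand response or storage. It is therefore important to know how much of this capacity an efficient optimal power flow (OPF) method needs.

Convex relaxation often needs none. In [2], the SOCP relaxation is proved exact for DC networks with a substation under either of two sufficient conditions. In [1], exactness is extended to stand-alone DC-MGs of any topology, assuming uniform voltage upper bounds, nonpositive injection lower bounds, positive loss and no line constraints. For networks with line constraints, [1] gives conditions that can be checked after solving, together with two recovery heuristics. The *direct construction method* keeps the relaxed voltages and lowers some injections. The *slack variable method* is also used for shipboard systems in [3].

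Known complexity results do not say how good such methods can be. In [4] and [5], AC feasibility is proved NP-hard by reductions that rely on phase angles. In [6], inapproximability is derived from on/off demands. Neither feature is present here. In [7], linear programs of arbitrary accuracy are obtained for graphs of bounded treewidth. In [8], the error of a linearization is bounded for given injections and a slack bus. To the best of our knowledge, no sharp bound is known on the injection error that a polynomial-time method must incur in a DC-MG with line constraints.

Let $H_i$ be half the total loss of the lines at bus $i$ when they carry their rated currents. Suppose that bus $i$ may absorb an extra $\alpha H_i$ and supply an extra $\beta H_i$. We determine the limits on $(\alpha,\beta)$ in three steps.

- **Step 1:** *Baseline.* The error formula of [1] shows that the direct construction achieves $(1,0)$ without exceeding the optimal cost.
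- **Step 2:** *Lower Bounds.* We construct networks that can carry a flow in either direction but cannot carry a small flow, even after adjustment. They give NP-hardness under the assumptions of [1].
- **Step 3:** *Matching Algorithm.* Averaging voltages on a Gaussian scale, instead of averaging their squares, attains the lower bound for $\alpha=\beta$.

Table I lists the results. Its lower bounds apply to every polynomial-time algorithm, including those based on stronger relaxations.

**Table I. Least adjustment achievable in polynomial time, up to numerical tolerance, if P ≠ NP**

| Adjustment allowed | Requirement | Least multiple of $H_i$ |
|---|---|---|
| Absorb only | Feasibility, with or without optimal cost | $1$ |
| Absorb or supply | Optimal cost (convex piecewise-linear costs) | $1$ |
| Absorb or supply | Feasibility | $w=\frac{b^2-a^2}{b^2+a^2}$, if $w\le\frac14$ |
| Supply only | Feasibility | No constant suffices |

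Section II sets up the problem and the baseline. Section III presents the lower bounds, and Section IV the algorithm. Section V discusses their scope, and Section VI concludes. All proofs are in the Appendix.

## II. OPF Problem with Line Constraints

### A. Basic Formulation

Fix rational numbers $0<a<b$. A DC-MG is a connected graph whose lines $i\sim j$ have conductances $y_{ij}>0$ and current ratings $\overline I_{ij}>0$. We call $d_{ij}:=\overline I_{ij}/y_{ij}$ the *drop limit* of the line. Voltages $V$ determine the injections

$$p_i(V)=\sum_{j:j\sim i}y_{ij}V_i(V_i-V_j).$$

The problem is

$$
\begin{aligned}
\text{OPF:}\quad \min\ & h(V)=\sum_i f_i(p_i(V))\\
\text{s.t.}\ & \underline p_i\le p_i(V)\le\overline p_i,\qquad
\underline V_i\le V_i\le\overline V_i,\qquad |V_i-V_j|\le d_{ij}.
\end{aligned}
$$

Here $[\underline V_i,\overline V_i]\subseteq[a,b]$, and each $f_i:\mathbb R\to\mathbb R$ is strictly increasing, convex and piecewise linear. All data are rational. The optimal value is denoted by $h^*$.

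An instance is *standard* if it satisfies the following two assumptions.

**Assumption 1.** Every bus has the voltage range $[a,b]$.

**Assumption 2.** Every bus has $\underline p_i<0$, and some bus has $\overline p_i<0$.

Assumption 2 forces a positive network loss. Hence the SOCP relaxation of a standard instance is exact once its line constraints are deleted [1, Theorem 2]. Our lower bounds hold for standard instances. The algorithms need neither assumption.

### B. Adjusted Solutions

Define

$$H_i:=\frac12\sum_{j:j\sim i}y_{ij}d_{ij}^2,\qquad Y_i:=\sum_{j:j\sim i}y_{ij}.$$

For rational $\alpha,\beta,\epsilon\ge0$, an *$(\alpha,\beta,\epsilon)$-solution* is a vector $V$ within the voltage bounds such that $|V_i-V_j|\le d_{ij}+\epsilon$ on every line and

$$\underline p_i-\alpha H_i-\epsilon Y_i\ \le\ p_i(V)\ \le\ \overline p_i+\beta H_i+\epsilon Y_i \tag{1}$$

at every bus. The parameter $\epsilon$ is a numerical tolerance, scaled in a similar way to that of [7].

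The pair $(\alpha,\beta)$ is *achievable* if, for each fixed $\epsilon>0$, some polynomial-time algorithm returns an $(\alpha,\beta,\epsilon)$-solution of every feasible instance. It is *achievable at optimal cost* if the output also satisfies $h(V)\le h^*+\epsilon$.

### C. Direct Construction Method

The relaxation RL2 of [1] replaces $V_i^2$ by $v_i$ and $V_iV_j$ by $W_{ij}=W_{ji}$. It keeps the objective and the injection and voltage bounds, and imposes

$$0\le W_{ij}\le\sqrt{v_iv_j},\qquad v_i+v_j-2W_{ij}\le d_{ij}^2. \tag{2}$$

The direct construction solves RL2 and returns $V_i=\sqrt{v_i}$.

**Theorem 1.** *The direct construction achieves $(1,0)$ at optimal cost.*

Theorem 1 is the error formula of [1, Section V-C] combined with (2). The short argument is given in Appendix A.

## III. Lower Bounds on the Adjustment

### A. Hardness Conditions

We consider three ranges of $(\alpha,\beta)$.

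**Condition 1.** $\alpha<1$ and $\beta=0$.

**Condition 2.** $\alpha=0$, with $\beta$ arbitrary.

**Condition 3.** $b^2\alpha+a^2\beta<b^2-a^2$.

**Theorem 2.** *Suppose that one of Conditions 1–3 holds. Then there is a constant $\epsilon>0$ for which it is NP-hard to distinguish feasible standard instances from standard instances with no $(\alpha,\beta,\epsilon)$-solution. In particular, $(\alpha,\beta)$ is not achievable unless P = NP.*

Condition 1 shows that the constant in Theorem 1 is best possible, however narrow the band is. For $\alpha=\beta$, Condition 3 reads $\alpha<w$.

The reduction starts from the following theorem of Austrin, Guruswami and Håstad.

**Fact 1** ([9]). *For every integer $g\ge1$, it is NP-hard to distinguish the following two cases for a CNF formula with $2g+1$ literals per clause: some assignment makes at least $g$ literals true in every clause, or the formula is unsatisfiable.*

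Fact 1 lets us encode a truth value by any quantity that avoids a small interval around its midpoint. Linear programs whose variables avoid such an interval are studied in [10]. The task here is to create the forbidden interval in a network where *every* bus may be adjusted. Two lemmas do this.

### B. Templates and Their Realization

A *template* is a finite set of variables in $[a,b]$, called *terminals*, with finitely many constraints of three kinds. Its parameters may be real.

1. A *pin* requires $X=c$, where $c\in[a,b]$.
2. A *shift* requires $X^2-Z^2=\lambda$, where $\lambda\ge0$.
3. A *probe* has a center $X$, neighbors $Z_1,\dots,Z_r$, conductances $y_j>0$, drop limits $d_j\ge0$, and an interval $[\underline P,\overline P]$ with $\underline P\le0$. It requires $|X-Z_j|\le d_j$ for all $j$, and

$$P:=\sum_j y_jX(X-Z_j)\in[\underline P,\overline P].$$

An *exact solution* satisfies all constraints. A *relaxed solution* satisfies them after each probe interval is widened to $[\underline P-\alpha H,\ \overline P+\beta H]$, where $H=\frac12\sum_jy_jd_j^2$. Pins and shifts are not relaxed.

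A bus is called *free* if it has no injection constraint. Free buses receive finite, redundant bounds at the end of the reduction.

**Lemma 1.** *Fix $\alpha,\beta\ge0$, a template, and an open set $\Omega$ containing all its relaxed solutions. There exist $\epsilon>0$ and a network with rational data, not necessarily connected, such that:*

1. *every voltage range is $[a,b]$, the terminals are free buses, and every non-free bus has a free neighbor and $\underline p_i<0$;*
2. *every exact solution of the template extends to a feasible point of the network;*
3. *the terminal voltages of every $(\alpha,\beta,\epsilon)$-solution lie in $\Omega$.*

Lemma 1 is proved in Appendix B. It says that pins and shifts can be enforced as accurately as needed, despite the adjustments. The reason is that a shift split into $M$ steps suffers an error of only $O(M^{-2})$ per step.

### C. A Template with Two Separated States

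The *junction* $J(R,d)$ on terminals $X_+,X_-$ is a probe whose center is a new terminal pinned at $R$. Its neighbors are $X_\pm$, with unit conductances and drop limits $d$, and its interval is $\{0\}$. Put

$$\xi_\pm=X_\pm-R,\qquad Q=\xi_+^2+\xi_-^2,\qquad E=X_+^2+X_-^2-2(R^2+d^2).$$

Thus $Q\in[0,2d^2]$ is the loss in the two lines. We have $H=d^2$, $P=-R(\xi_++\xi_-)$ and $E=Q-2P-2d^2$. Every relaxed solution therefore satisfies

$$\xi_++\xi_-\le\frac{\alpha d^2}{R},\qquad -2(1+\beta)d^2\le E\le Q-2(1-\alpha)d^2. \tag{3}$$

**Lemma 2.** *Suppose that one of Conditions 1–3 holds. There are $R\in(a,b)$ and $\kappa>0$ such that, for every sufficiently small $d>0$, some template containing $J(R,d)$ has the following properties:*

1. *for each $x\in\{-1,1\}$, it has an exact solution with $X_\pm=R\pm xd$;*
2. *every relaxed solution has $Q\ge\kappa d^2$.*

Lemma 2 is proved in Appendix C. Rated current can cross the junction in either direction, but the current can never be close to zero.

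Condition 1 is the most delicate case. Its proof uses the fact that a zero-injection equation is preserved when all its voltages are multiplied by the same number. A chain of such equations transfers a lower bound on $E$ from a very small signal to the junction.

Appendix D combines Fact 1 with Lemmas 1 and 2 to prove Theorem 2.

### D. Keeping the Optimal Cost

A convex cost can make extra supply too expensive to use. Theorem 2 then has the following consequence.

**Theorem 3.** *Unless P = NP, no pair $(\alpha,\beta)$ with $\alpha<1$ is achievable at optimal cost, even for standard instances whose costs have two linear pieces.*

Theorem 3 is proved in Appendix E.

## IV. Optimal Two-Way Adjustment

### A. Gaussian Averaging

The direct construction only absorbs, and it does not exceed the optimal cost. Section III shows that keeping either property prevents any improvement. Giving up both allows a large one.

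**Theorem 4.** *If $w\le1/4$, then $(w,w)$ is achievable. The running time is polynomial in the input size and $1/\epsilon$.*

To see the idea, choose units with $a^2+b^2=2$, so that $a^2=1-w$ and $b^2=1+w$. Mix the two opposite flows through $J(R,d)$ with equal weights.

- Averaging $V^2$, as RL2 does, gives $X_\pm^2=R^2+d^2$. The center then absorbs $d^2+O(d^4)$, which is nearly $H$.
- Averaging $e^{-V^2/2}$ gives $X_\pm^2=R^2+d^2-2\log\cosh(Rd)$. The center then absorbs $(1-R^2)d^2+O(d^4)$, and $|1-R^2|\le w$.

Accordingly, define

$$U(V):=\exp\left(-\frac{V^2}{a^2+b^2}\right).$$

This substitution is of Cole–Hopf type. The general idea of choosing a function of voltage to reduce linearization error appears in [11]. The next lemma extends the calculation above to all mixtures, with no remainder term.

**Lemma 3.** *Let $w\le1/4$, and let $(X,Z)$ be a finitely supported random point of $[a,b]^2$ with $|X-Z|\le d$. Define $x,z\in[a,b]$ by $U(x)=\mathbb E\,U(X)$ and $U(z)=\mathbb E\,U(Z)$. Then $|x-z|\le d$ and*

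$$\left|x(x-z)-\frac{\mathbb E[U(X)X(X-Z)]}{\mathbb E\,U(X)}\right|\le\frac{wd^2}{2}. \tag{4}$$

Lemma 3 is proved in Appendix F.

### B. Linear Programming Model

Fix a small rational $\tau>0$. Choose a set $G_i\subseteq[\underline V_i,\overline V_i]$ of $O(1/\tau)$ rational points that comes within $\tau$ of every point of that interval.

For each line, introduce a probability distribution on the pairs $(X_i,X_j)\in G_i\times G_j$ with $|X_i-X_j|\le d_{ij}+2\tau$. Write $\mathbb E_{ij}=\mathbb E_{ji}$ for its expectation. Such discretized local distributions are a standard device; see [7]. The model is

$$
\begin{aligned}
\text{LP:}\quad \text{find}\ & \text{the distributions and numbers } u_i\\
\text{s.t.}\ & \mathbb E_{ij}\,U(X_i)=u_i\quad\text{for all } i \text{ and all } j\sim i,\\
& (\underline p_i-3b\tau Y_i)u_i\le\sum_{j:j\sim i}y_{ij}\,\mathbb E_{ij}[U(X_i)X_i(X_i-X_j)]\le(\overline p_i+3b\tau Y_i)u_i .
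\end{aligned}
$$

All constraints are linear in the probabilities and in $u$. Up to rounding, the algorithm returns $V_i=U^{-1}(u_i)$. Appendix G handles the rounding and proves Theorem 4.

## V. Discussion

### A. Typical Voltage Bands

For the band $1\pm\delta$ p.u., we have $w=2\delta/(1+\delta^2)$. Theorem 4 therefore covers all bands up to ±12%. Table II compares the two feasibility thresholds.

**Table II. Worst-case adjustment capacity needed at bus $i$**

| Band | Absorb only | Absorb or supply |
|---|---|---|
| ±2% | $H_i$ | $0.040H_i$ |
| ±5% | $H_i$ | $0.100H_i$ |
| ±10% | $H_i$ | $0.198H_i$ |

### B. Scope

The lower bounds concern the worst case. The hard networks are large meshes with many tightly rated lines, and the tolerance in Theorem 2 is a small constant obtained by compactness. The results are thus compatible with the conjecture in [1] that the relaxation is usually exact in practice.

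We have not determined the whole achievable region for unequal positive $\alpha$ and $\beta$. For $w>1/4$, the lower bound $w$ still holds, but we have not proved that it is attained.

## VI. Conclusions

This paper has studied how far the recovery method of [1] can be improved. Assuming P ≠ NP, three conclusions hold in the worst case, up to numerical tolerance.

1. The direct construction needs the least multiple of $H_i$ among polynomial-time methods that only absorb. The same is true among methods that keep the optimal value of convex piecewise-linear costs.
2. If only feasibility is required and $w\le1/4$, two-way adjustment reduces that multiple to exactly $w$.
3. Absorption is indispensable. No constant multiple of $H_i$ in supply capacity can replace it.

## References

[1] J. Li, F. Liu, Z. Wang, S. H. Low and S. Mei, "Optimal power flow in stand-alone DC microgrids," arXiv:1708.05140, 2017.

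[2] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, vol. 29, no. 6, 2014.

[3] J. Li, F. Liu, Y. Chen, C. Shao, G. Wang, Y. Hou and S. Mei, "Resilience control of DC shipboard power systems," arXiv:1805.11860, 2018.

[4] K. Lehmann, A. Grastien and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

[5] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Oper. Res. Lett.*, vol. 47, no. 6, 2019.

[6] M. Khonji, C.-K. Chau and K. Elbassioni, "Optimal power flow with inelastic demands for demand response in radial distribution networks," arXiv:1601.02323, 2016.

[7] D. Bienstock and G. Muñoz, "LP formulations for mixed-integer polynomial optimization problems," arXiv:1501.00288, 2015.

[8] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

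[9] P. Austrin, V. Guruswami and J. Håstad, "(2+ε)-SAT is NP-hard," *SIAM J. Comput.*, vol. 46, no. 5, 2017.

[10] J. Brakensiek and V. Guruswami, "Bridging between 0/1 and linear programming via random walks," in *Proc. STOC*, 2019.

[11] Z. Yang, K. Xie, J. Yu, H. Zhong, N. Zhang and Q. Xia, "A general formulation of linear power flow models: Basic theory and error analysis," *IEEE Trans. Power Syst.*, vol. 34, no. 2, 2019.

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix

### A. Proof of Theorem 1

Let $(v,W)$ be optimal for RL2, with injections $p_i^*=\sum_jy_{ij}(v_i-W_{ij})$. Put $V_i=\sqrt{v_i}$. By (2),

$$(V_i-V_j)^2\le v_i+v_j-2W_{ij}\le d_{ij}^2,\qquad 0\le V_iV_j-W_{ij}\le\frac{v_i+v_j}{2}-W_{ij}\le\frac{d_{ij}^2}{2}.$$

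Hence the line constraints hold and $p_i^*-H_i\le p_i(V)\le p_i^*$. The costs are increasing and RL2 is a relaxation, so $h(V)\le h^*$.

The ellipsoid method [12] solves this bounded convex program to feasibility and optimality error $\tau$, in time polynomial in the input size and $\log(1/\tau)$. Take rational approximations of the square roots within the voltage bounds. The conclusions above then hold up to $\sqrt\tau$ times a number of polynomial bit length. A $\tau$ of polynomial bit length therefore gives tolerance $\epsilon$. ∎

### B. Proof of Lemma 1

*Removing pins.* Replace a pin $X=c$ by two new terminals $Z,Z'$ and the shifts

$$Z^2-X^2=b^2-c^2,\qquad X^2-Z'^2=c^2-a^2.$$

Since $Z\le b$ and $Z'\ge a$, these shifts can be satisfied exactly when $X=c$.

*Removing shifts.* Fix an integer $M\ge1$. For a shift $X^2-Z^2=\lambda$, insert new terminals to form a chain $Z_0=X,Z_1,\dots,Z_M=Z$. Put $\delta=\lambda/(2aM)$. Replace the shift by $M$ probes. The $k$th has center $Z_k$, the single neighbor $Z_{k-1}$, conductance $1$, drop limit $\delta$, and interval

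$$\left[-\frac{\lambda}{2M},\ -\frac{\lambda}{2M}+\frac{\delta^2}{2}\right].$$

Its injection $P$ satisfies

$$Z_{k-1}^2-Z_k^2=(Z_{k-1}-Z_k)^2-2P. \tag{5}$$

If the shift holds, take $Z_k^2=X^2-k\lambda/M$. Each voltage drop is then at most $\delta$, and (5) shows that all the probes hold exactly.

Conversely, in a relaxed solution, (5) gives

$$|Z_{k-1}^2-Z_k^2-\lambda/M|\le(1+\alpha+\beta)\delta^2.$$

Summing over $k$ shows that the shift holds up to $O(1/M)$.

Now take a relaxed solution for each $M$ in a sequence tending to infinity, and discard the inserted chain terminals. Every limit point satisfies the shifts exactly. It therefore restricts to a relaxed solution of the original template, which lies in $\Omega$. Since the voltage box is compact and $\Omega$ is open, there is an $M$ for which all relaxed solutions restrict to points of $\Omega$. Fix this $M$.

*Building the network.* Make every terminal a free bus. For each probe, add a bus whose injection bounds are the probe interval. Join it to the neighbors using the given conductances and drop limits. Join it also to the center, with conductance $1$ and drop limit $0$.

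The new bus then has the voltage of the center, injection $P$, and $H_i=H$. Thus feasible points correspond to exact solutions, and $(\alpha,\beta,0)$-solutions correspond to relaxed solutions.

*Making the data rational and the ratings positive.* For rational $\tau>0$, increase each conductance and drop limit to a rational number, by a positive amount less than $\tau$. Treat equal numbers alike. This changes $p_i(V)$ by at most $\tau_i:=\tau b(b-a)\deg(i)$.

Move each injection bound outward to a rational number, by an amount between $\tau_i$ and $2\tau_i$. Feasible points remain feasible, and all lower bounds become negative. This gives assertions 1 and 2.

As $\tau\to0$, every limit point of $(\alpha,\beta,\tau)$-solutions of the perturbed networks is an $(\alpha,\beta,0)$-solution of the unperturbed one. The same compactness argument gives assertion 3 for some $\tau$, with $\epsilon=\tau$. ∎

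### C. Proof of Lemma 2

In each case, $d$ is taken small enough that the exact solutions described lie in $[a,b]$.

**Condition 1.** Let $R=(a+b)/2$. Choose $q\in(0,1)$ with $a<qR$ and $R/q<b$. Choose $N\ge2$ with

$$\frac{6q^{2N-2}}{1-q}\le1-\alpha. \tag{6}$$

Put $c=R^2+d^2$ and $\sigma_k=2Rdq^{2k}$.

*Construction.* For each sign $\pm$, build a chain of terminals $A_0^\pm=X_\pm,A_1^\pm,\dots,A_N^\pm$. We omit the sign when discussing one chain. For $1\le k\le N-1$, add terminals $B_k,C_k$ and the shifts

$$A_{k+1}^2-B_k^2=(1-q^2)c,\qquad C_k^2-A_{k-1}^2=(q^{-2}-1)c. \tag{7}$$

Add also a probe with center $A_k$ and interval $\{0\}$. Its neighbors are $B_k$, with conductance $1$, and $C_k$, with conductance $q$. Both drop limits are $b-a$.

For $k=N-1$ and $k=N$, connect the two chains by a junction $J(R_k,d_k)$ on $A_k^+,A_k^-$, where

$$R_k\pm d_k=\sqrt{c\pm\sigma_k}.$$

Then $R_k^2+d_k^2=c$ and $2R_kd_k=\sigma_k$. Since $\sigma_k\le\sigma_0$, concavity of the square root gives $R_k\ge R$. Hence $d_k\le q^{2k}d$.

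*Exact solutions.* Take $(A_k^\pm)^2=c\pm x\sigma_k$. Then $X_\pm=R\pm xd$, and all three junctions hold. The shifts (7) give $B_k=qA_k$ and $C_k=A_k/q$. The remaining probes hold because

$$(A_k-qA_k)+q(A_k-A_k/q)=0.$$

*Relaxed solutions.* Since $\beta=0$, the probe at $A_k$ gives $(1+q)A_k\le B_k+qC_k$. By the Cauchy–Schwarz inequality,

$$(B_k+qC_k)^2\le(1+q)(B_k^2/q+q^2C_k^2).$$

Therefore $(1+q)A_k^2\le B_k^2/q+q^2C_k^2$. Substituting (7) yields

$$(1+q)(A_k^2-c)\le q^{-1}(A_{k+1}^2-c)+q^2(A_{k-1}^2-c). \tag{8}$$

Define $S_k=q^{-2k}\left[(A_k^+)^2+(A_k^-)^2-2c\right]$, so that $S_0=E$. Adding (8) for the two signs and dividing by $q^{2k}$ gives

$$S_k-S_{k-1}\le q(S_{k+1}-S_k),\qquad 1\le k\le N-1. \tag{9}$$

Apply (3) to the junctions at $k=N-1$ and $k=N$. For these two values of $k$,

$$|S_k|\le2q^{-2k}d_k^2\le\eta:=2q^{2N-2}d^2.$$

Iterating (9) now gives $S_k-S_{k-1}\le2\eta q^{N-k}$ for $1\le k\le N$. Summing and using (6),

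$$E=S_0\ge-\eta-\frac{2\eta}{1-q}\ge-\frac{3\eta}{1-q}\ge-(1-\alpha)d^2.$$

Finally, (3) for $J(R,d)$ gives $Q\ge E+2(1-\alpha)d^2\ge(1-\alpha)d^2$. Take $\kappa=1-\alpha$.

**Condition 2.** Let $R=(a+b)/2$, and fix $\lambda>0$ with $R^2+\lambda<b^2$. Add a terminal $Z$ with the shift $Z^2-X_+^2=\lambda$, and a terminal $Z'$ pinned at $b$.

Add a probe with center $X_+$, neighbors $Z$ and $Z'$, conductances $1$ and $y$, and drop limits $b-a$. In terms of $v=X_+^2$, its injection is

$$\psi(v)=\left(v-\sqrt{v(v+\lambda)}\right)+y\left(v-b\sqrt v\right).$$

The first bracket is negative, convex and strictly decreasing. The second is nonpositive and strictly convex, and it is strictly increasing for $\sqrt v>b/2$. For small $d$, there is therefore a $y>0$ with

$$\psi((R-d)^2)=\psi((R+d)^2)=:P_0<0.$$

Use this $y$, and give the probe the interval $\{P_0\}$. Both required exact solutions then exist.

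A relaxed solution has $|X_+-R|\le d$. It also has $\psi(X_+^2)\ge P_0$, because $\alpha=0$. Strict convexity forces $|X_+-R|=d$, so $Q\ge d^2$. Take $\kappa=1$.

**Condition 3.** The condition says that $(1-\alpha)b^2>(1+\beta)a^2$. We can thus choose $a<R<R'<b$ with

$$\kappa:=2(1-\alpha)-2(1+\beta)(R/R')^2>0.$$

Put $d'=Rd/R'$. Add a junction $J(R',d')$ on new terminals $X'_\pm$, and the two shifts

$$(X'_\pm)^2-X_\pm^2=R'^2+d'^2-R^2-d^2.$$

The right side is positive for small $d$. Since $R'd'=Rd$, the values $X_\pm=R\pm xd$ and $X'_\pm=R'\pm xd'$ give exact solutions.

In a relaxed solution, the shifts make $E$ the same for both junctions. Applying (3) to each gives

$$-2(1+\beta)d'^2\le E\le Q-2(1-\alpha)d^2.$$

Hence $Q\ge\kappa d^2$. ∎

### D. Proof of Theorem 2

Take $R$ and $\kappa$ from Lemma 2. Choose $r=2g+1$ so large that $\theta:=2/r$ satisfies $8\theta^2<\kappa$. Then fix $d>0$ small enough for Lemma 2 and such that

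$$\alpha d/R\le\theta,\qquad 2\beta d/a<\theta/2. \tag{10}$$

Call a voltage *high* if it exceeds $R-\theta d$, and *low* if it is below $R-\theta d$.

*Variable template.* Use the template of Lemma 2. In every relaxed solution, at least one of $X_\pm$ is low. Otherwise $\xi_\pm\ge-\theta d$, while (3) and (10) give $\xi_++\xi_-\le\theta d$. Then $|\xi_\pm|\le2\theta d$, so $Q\le8\theta^2d^2<\kappa d^2$, contradicting Lemma 2.

*Clause template.* Use one probe whose center is pinned at $R_0=R-d/r$. It has neighbors $Z_1,\dots,Z_r$, unit conductances, drop limits $2d$, and interval $[-2rbd,0]$. Thus $H=2rd^2$.

Suppose that each $Z_j$ equals $R\pm d$ and at least $g$ of them equal $R+d$. Their average is then at least $R_0$, and the probe holds exactly.

In every relaxed solution, the upper injection bound and (10) give

$$\frac1r\sum_jZ_j\ge R_0-\frac{2\beta d^2}{a}>R-\theta d.$$

So at least one $Z_j$ is high.

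*Assembly.* Both conclusions describe open sets. Lemma 1 therefore gives a variable network and a clause network. Let $\epsilon$ be the smaller of their tolerances. These networks and $\epsilon$ depend only on $a,b,\alpha,\beta$.

Given a formula as in Fact 1, take a copy of the variable network for each variable. Its terminals $X_+$ and $X_-$ represent the positive and the negative literal. Take a copy of the clause network for each clause, and identify its $Z_j$ with the terminals of its literals.

Only free buses are identified, so every non-free bus keeps its constraint (1). A repeated literal creates identical parallel lines. Merging them by adding conductances changes none of $p_i$, $H_i$ and $Y_i$.

Next, add a free hub and a load bus with $\underline p=\overline p=-a(b-a)$. Join the hub to this load and to every other free bus, using conductance $1$ and drop limit $b-a$. Finally, give each free bus the bounds $\pm b(b-a)Y_i$, which hold throughout the voltage box. The result is a connected standard instance, built in polynomial time.

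*Completeness.* Suppose that an assignment makes at least $g$ literals true in each clause. Put the true literals at $R+d$ and the false ones at $R-d$. Lemmas 1 and 2 extend these values to every copy. With the hub at $b$ and its load at $a$, the point is feasible.

*Soundness.* Suppose that an $(\alpha,\beta,\epsilon)$-solution exists. By Lemma 1, no variable has two high literals, and every clause has a high literal. Making all high literals true satisfies the formula.

Fact 1 now gives NP-hardness. An algorithm achieving $(\alpha,\beta)$ would distinguish the two cases: run it for its polynomial time bound and check its output. ∎

### E. Proof of Theorem 3

Take $\epsilon$ and the instances given by Theorem 2 for $(\alpha,0)$. Assign the costs

$$f_i(p)=\mu p+\frac{\max\{p-\overline p_i,0\}}{Y_i},\qquad \mu=\frac{\epsilon}{2\sum_iH_i}.$$

The sum $\sum_ip_i(V)$ is the network loss. It is always nonnegative, and it is at most $\sum_iH_i$ at feasible points. A feasible instance therefore has $h^*\le\epsilon/2$.

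Let $V$ be an $(\alpha,\beta,\epsilon/2)$-solution with $h(V)\le h^*+\epsilon/2$. Then $h(V)\le\epsilon$, so $p_i(V)\le\overline p_i+\epsilon Y_i$ for every $i$. Hence $V$ is an $(\alpha,0,\epsilon)$-solution. By Theorem 2, such a point cannot always be found in polynomial time unless P = NP. ∎

### F. Proof of Lemma 3

The statement is invariant under a change of voltage unit. Assume $a^2=1-w$ and $b^2=1+w$, so that $U(t)=e^{-t^2/2}$. Then $a\ge0.866$, $b\le1.119$ and $b-a\le0.253$. We may assume $0<d\le b-a$, and hence $d<a$.

*Line constraint.* Define $\Phi$ by $\Phi(U(t))=U(t-d)$ for $t\in[a,b]$. Its derivative

$$\Phi'(U(t))=(1-d/t)\,e^{dt-d^2/2}$$

increases with $t$, while $U$ decreases. So $\Phi$ is concave, and Jensen's inequality gives

$$U(z)\le\mathbb E\,U(X-d)\le\Phi(U(x))=U(x-d).$$

Thus $z\ge x-d$. By symmetry, $|x-z|\le d$.

*An exact expansion.* For $s,t\in[a,b]$, put

$$\Delta=s-t,\qquad m=\frac{s+t}{2},\qquad D=m\Delta=\frac{s^2-t^2}{2}.$$

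Note that $|D|\le w$. Let $\omega=2(e^D-1-D)/D^2$, with $\omega=1$ at $D=0$, and let $\phi=m^2\omega-1$. Since $D=s\Delta-\Delta^2/2$,

$$e^D-1=s\Delta+\tfrac12\phi\Delta^2. \tag{11}$$

Taylor's theorem and $|D|\le1/4$ give

$$0\le\omega-1-D/3\le D^2/9. \tag{12}$$

Put $\zeta=|\Delta|/(2m)<1$. By (12), $|\omega-1|\le0.4|D|=0.8m^2\zeta\le\zeta$. So $m^2\omega$ lies between $m^2(1-\zeta)^2$ and $m^2(1+\zeta)^2$, which are $s^2$ and $t^2$ in some order. Hence

$$|\phi|\le w. \tag{13}$$

Using $m^2=s^2-D-\Delta^2/4$, we can also write

$$\phi=s^2-1-\tfrac23D+\rho,\qquad \rho=-\frac{\Delta^2}{4}+\frac{(m^2-1)D}{3}+m^2\left(\omega-1-\frac D3\right). \tag{14}$$

Each of the three terms of $\rho$ has absolute value at most $w^2/3$. For the first, use $\Delta^2=D^2/m^2$ and $m^2\ge3/4$. The first term is nonpositive and the third is nonnegative, so $|\rho|\le2w^2/3$.

*Averaging.* From now on, $\Delta,D,\phi$ are evaluated at $(X,Z)$, and hats denote their values at $(x,z)$. Define a new expectation by $\widetilde{\mathbb E}F=\mathbb E[U(X)F]/U(x)$. The definitions of $x$ and $z$ give

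$$\widetilde{\mathbb E}e^{X^2/2}=e^{x^2/2},\qquad \widetilde{\mathbb E}e^D=e^{\hat D}. \tag{15}$$

By (11) and (15),

$$2\left(x(x-z)-\widetilde{\mathbb E}[X(X-Z)]\right)=\widetilde{\mathbb E}\left[\phi(\Delta^2-\hat\Delta^2)\right]+(\widetilde{\mathbb E}\phi-\hat\phi)\hat\Delta^2. \tag{16}$$

We need two estimates for the right side.

First, Hoeffding's lemma [13] and Jensen's inequality give $0\le\log\widetilde{\mathbb E}e^T-\widetilde{\mathbb E}T\le L^2/8$ whenever $T$ lies in an interval of length $L$. Applied to (15), this yields

$$0\le x^2-\widetilde{\mathbb E}X^2\le w^2/4,\qquad 0\le\hat D-\widetilde{\mathbb E}D\le w^2/2.$$

Together with (14), we obtain

$$|\widetilde{\mathbb E}\phi-\hat\phi|\le w^2/3+4w^2/3\le w/2. \tag{17}$$

Second, (13) gives $s+\phi\Delta/2\in[0.83,1.16]$ for all $s,t\in[a,b]$. By (11) and (15),

$$0.83|\hat\Delta|\le|e^{\hat D}-1|\le\widetilde{\mathbb E}|e^D-1|\le1.16\,\widetilde{\mathbb E}|\Delta|.$$

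Since $(0.83/1.16)^2>1/2$,

$$\widetilde{\mathbb E}\Delta^2\ge\hat\Delta^2/2. \tag{18}$$

*Conclusion.* Put $S=\Delta^2/d^2$ and $\sigma=\hat\Delta^2/d^2$. Both lie in $[0,1]$. Convexity in $S$ gives $|S-\sigma|\le\sigma+(1-2\sigma)S$. By (13) and (17), the absolute value of (16) is at most

$$wd^2\left[\tfrac32\sigma+(1-2\sigma)\widetilde{\mathbb E}S\right].$$

If $\sigma\le1/2$, use $\widetilde{\mathbb E}S\le1$ to bound the bracket by $1-\sigma/2$. If $\sigma>1/2$, use (18) to bound it by $2\sigma-\sigma^2$. Both bounds are at most $1$, which proves (4). ∎

### G. Proof of Theorem 4

All implied constants depend only on $a$ and $b$. At each grid point, replace the value of $U$ in LP by one positive rational value $U_\tau$ within $\tau$ of it. The resulting program has size polynomial in the input size and $1/\tau$.

*LP is feasible.* Move each coordinate of a feasible point of OPF to a grid point $g_i$ within distance $\tau$. Each voltage drop changes by at most $2\tau$, and each injection by at most $3b\tau Y_i$. The point masses at $(g_i,g_j)$, with $u_i=U_\tau(g_i)$, therefore satisfy LP.

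*Every solution of LP can be rounded.* For $j\sim i$, let

$$x_{ij}=U^{-1}\left(\mathbb E_{ij}\,U(X_i)\right)\in[\underline V_i,\overline V_i].$$

Then $|U(x_{ij})-u_i|\le\tau$. Both $U$ and $|U'|$ are bounded away from zero on $[a,b]$. Bisection therefore finds a rational $V_i\in[\underline V_i,\overline V_i]$ within $O(\tau)$ of every $x_{ij}$ with $j\sim i$.

Apply Lemma 3 to each line, in both directions, with $d=\min\{d_{ij}+2\tau,\ b-a\}$. It gives $|V_i-V_j|\le d_{ij}+O(\tau)$ and

$$\left|V_i(V_i-V_j)-\frac{\mathbb E_{ij}[U_\tau(X_i)X_i(X_i-X_j)]}{u_i}\right|\le\frac{wd_{ij}^2}{2}+O(\tau).$$

Multiply by $y_{ij}$, sum over $j\sim i$, and use the injection constraints of LP. The result is

$$\underline p_i-wH_i-O(\tau)Y_i\le p_i(V)\le\overline p_i+wH_i+O(\tau)Y_i.$$

Taking $\tau$ to be a sufficiently small constant multiple of $\min\{\epsilon,1\}$ makes $V$ a $(w,w,\epsilon)$-solution. ∎
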